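\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amsthm,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\bm{1}}
\newcommand{\CV}{\mathrm{CV}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\diam}{diam}

\journal{}

\begin{document}

\begin{frontmatter}
\title{Poisson limit of the slips between spike trains\\ with a dominant common input. Applications to correlation transfer in Leaky Integrate-and-Fire neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $k$ identical, uncoupled Leaky Integrate-and-Fire neurons, described by a multivariate Stein or Ornstein-Uhlenbeck process with reset, when one noisy input is shared by all neurons and the other inputs have size $\varepsilon$. The neurons fire almost together, but occasionally a group of them gains a spike on the rest. We prove that, if the input jumps are $o(\varepsilon)$, these slips converge on the time scale $1/\varepsilon$ to a marked Poisson process. The rate of each group is the gain of a single neuron, divided by the membrane time constant, times an expected gap between components of an explicit Gaussian vector. For two Ornstein-Uhlenbeck neurons with equal parameters and input correlation $\rho$, we show that the long-window correlation of the spike counts is $1-(c+o(1))\sqrt{1-\rho}$ as $\rho\to1$, with $c$ in closed form. This is the counterpart of the known linear response formula for $\rho\to0$. The condition on the jumps cannot be relaxed to $O(\varepsilon)$: for Stein neurons with centered weak inputs and vanishing jumps that exceed a large multiple of $\varepsilon$, the differences of the spike counts do not have the limit predicted by the diffusion approximation.
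\end{abstract}
\end{frontmatter}

\section{Introduction}\label{intro}
Neurons that share part of their input emit dependent spike trains, and a basic problem in neural modeling is to express this dependence through the input parameters. Tamborrino, Sacerdote and Jacobsen \cite{TSJ} proposed a framework for it. In their multivariate Stein model every cluster of neurons has its own Poisson inputs, and each neuron is reset when it crosses a threshold. They proved that, as the jumps vanish, the marked point process of the spikes converges weakly to that of a multivariate Ornstein-Uhlenbeck (OU) process with reset, i.e.\ of a network of Leaky Integrate-and-Fire (LIF) neurons with correlated white noise. Their theorem concerns a fixed number of spikes, and it does not quantify the dependence between the trains.

For two OU neurons an explicit answer is known when the input correlation $\rho$ is small. Linear response theory gives the correlation of the spike counts in long windows as
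\begin{equation}\label{weak}
\Corr\approx\frac{(\sigma\nu')^2}{\nu\,\CV^2}\,\rho ,
\end{equation}
see \cite{Rocha,Shea,VL}. Here $\sigma$ is the noise amplitude, $\nu$ the firing rate, $\nu'$ its derivative with respect to the mean input (the gain), and $\CV$ the coefficient of variation of the interspike intervals. For general $\rho<1$, Deniz and Rotter \cite{DR} reduce the problem to an infinite linear system, which they truncate and solve numerically. Strong correlations have been treated analytically for level crossings of smooth Gaussian processes, where there is no reset \cite{Burak,Tchu}. For smooth oscillators, synchronization by common noise and its interruption by phase slips are known in physics \cite{GP,DGP}. The closest rigorous result that we know is due to Warren \cite{Warren}. He considers particles in a smooth, translation invariant Brownian flow on the line, adds a small independent noise to each of them, and computes the rates at which a clump splits in a sticky Brownian limit. We have found no corresponding result for LIF neurons, and no analogue of \eqref{weak} near $\rho=1$.

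The cluster structure of \cite{TSJ} suggests the following question. Suppose that the cluster of all neurons dominates, and that the inputs of the other clusters have size $\varepsilon$. On a bounded time interval the spike trains then coincide in the limit. When do they come apart, which groups of neurons separate, and does the diffusion approximation describe this correctly?

Our first aim is to answer this question for identical, uncoupled neurons. Call a \emph{slip} a return of the network to synchrony with changed differences of the spike counts. If the input jumps are $o(\varepsilon)$, the slips converge on the time scale $1/\varepsilon$ to a marked Poisson process with explicit rates (Theorem \ref{main}). For neurons with centered and equally distributed weak inputs, we also find the growth of the variance of a count difference when time tends to infinity \emph{before} $\varepsilon\to0$ (Theorem \ref{variance}). Theorem \ref{sharp} shows that $o(\varepsilon)$ cannot be replaced by $O(\varepsilon)$. The model is given in Section \ref{model}, the tools in Section \ref{prelim}, the results in Section \ref{results} and their proofs in Section \ref{proofs}. Like \cite{Warren}, we use test functions that are piecewise linear in the ordered coordinates, an idea from \cite{HW}. However, the reset makes our flow discontinuous, and the inputs may jump. We deal with this through a pathwise comparison principle and an expansion from one volley of spikes to the next.

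Our second aim is to complete \eqref{weak} at the other end of the range of $\rho$. In Section \ref{appl} we obtain, for two OU neurons with equal parameters and membrane time constant $\theta$,
\begin{equation}\label{strong}
1-\Corr\ \sim\ \frac{\sigma\nu'}{\nu\,\CV^2}\,\sqrt{\frac{1-\rho}{2\pi\theta}},\qquad\rho\to1 .
\end{equation}
This holds for every fixed mean input, noise amplitude $\sigma>0$, threshold and reset value.

\section{Multivariate Stein and Ornstein-Uhlenbeck processes with a dominant common input}\label{model}
Fix $k\ge2$, $\theta>0$, $\sigma>0$, $\mu\in\R$ and $r<B$, and put $L=B-r$. The membrane potentials $\bm X=(X_1,\dots,X_k)$ satisfy
\begin{equation}\label{sde}
dX_j(t)=-\frac{X_j(t)}{\theta}\,dt+dI(t)+dJ_j(t),\qquad1\le j\le k,
\end{equation}
between spikes. When $X_j$ enters $[B,\infty)$, neuron $j$ fires and $X_j$ is set to $r$. Paths are right continuous, and $N_j(t)$ is the number of spikes of neuron $j$ up to time $t$. We start from $\bm X(0)=r\one$, where $\one=(1,\dots,1)$, unless a starting point $\bm x\in(-\infty,B)^k$ is shown as a subscript.

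The common input $I$ and the weak input $\bm J$ are independent L\'evy processes in $\R$ and $\R^k$, depending on $\varepsilon>0$. The jumps of $I$ and of each $J_j$ have modulus at most $a=a_\varepsilon\ge0$. With $\zeta=a+\varepsilon^2$, we assume that
\begin{equation}\label{moments}
\begin{gathered}
\E I(1)=\mu,\qquad\Var I(1)=\sigma^2+O(\zeta),\\
\E\bm J(1)=\varepsilon\bm m,\qquad\Cov\bm J(1)=\varepsilon^2\bm\Lambda,
\end{gathered}
\end{equation}
for fixed $\bm m$ and $\bm\Lambda$. Except in Theorem \ref{sharp}, we also assume that
\begin{equation}\label{small}
a/\varepsilon\to0\qquad\text{as }\varepsilon\to0,
\end{equation}
so that $\zeta=o(\varepsilon)$.

The case $a=0$ is the multivariate OU process with reset. To obtain a multivariate Stein process, let $\mathcal P$ be the family of nonempty proper subsets of $\{1,\dots,k\}$, let $\one_A$ be the indicator vector of $A$, and take
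\begin{equation}\label{stein}
I=a(M^+-M^-),\qquad\bm J=\sum_{A\in\mathcal P}a\,(M_A^+-M_A^-)\one_A .
\end{equation}
Here $M^\pm$ and $M_A^\pm$ are independent Poisson processes whose rates, assumed nonnegative, are $\frac12(\sigma^2/a^2\pm\mu/a)$ and $\frac12(\varepsilon^2\sigma_A^2/a^2\pm\varepsilon\mu_A/a)$. Then $\bm m=\sum_A\mu_A\one_A$ and $\bm\Lambda=\sum_A\sigma_A^2\one_A\one_A^\top$.

Let $Y$ be a single OU neuron with reset, whose input has mean $\mu$ and variance $\sigma^2$ per unit time. Define
\[
w(y)=\frac2{\sigma^2}\int_0^\infty\exp\Big\{\frac{2u(y-\mu\theta)-u^2}{\theta\sigma^2}\Big\}du,\qquad
\frac1\nu=\int_r^Bw,\qquad\varphi(y)=\nu\int_r^yw .
\]
Then
\begin{equation}\label{phi}
\frac{\sigma^2}2\varphi''+\Big(\mu-\frac y\theta\Big)\varphi'=\nu,\qquad\varphi(r)=0,\qquad\varphi(B)=1,
\end{equation}
and $\nu$ is the firing rate of $Y$ \cite{Siegert}. The functions $\varphi',\varphi'',\varphi'''$ are positive and increasing, hence bounded on $(-\infty,B+1]$. Since $w$ depends on $\mu$ only through $y-\mu\theta$, the gain is
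\begin{equation}\label{gain}
\nu'=\frac{\partial\nu}{\partial\mu}=\theta\nu\,\big(\varphi'(B)-\varphi'(r)\big)>0 .
\end{equation}

Throughout, $\varepsilon$ and $a$ are sufficiently small. Positive constants $C,c$ may depend on the fixed parameters and on their subscripts, but not on $\varepsilon$ or $a$. For an input $V$ we write $\overline V(t)=\int_0^te^{-(t-s)/\theta}dV(s)$. By integration by parts, $V\mapsto\overline V$ is continuous for locally uniform convergence. We use three standard facts.
\begin{enumerate}
\item[(F1)] L\'evy processes whose means and covariances converge, and whose maximal jump size tends to $0$, converge weakly to the Wiener process with the limiting mean and covariance \cite[Theorem VII.3.4]{JS}.
\item[(F2)] If a martingale starts from $0$, has jumps bounded by $b$ and predictable quadratic variation bounded by $v$, then the supremum of its modulus has $L^p$ norm at most $C_p(\sqrt v+b)$ \cite{LLP}. For $p=2$ the term $b$ is not needed.
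\item[(F3)] If c\`adl\`ag functions converge locally uniformly to a continuous function that starts below $B$ and exceeds $B$ immediately after first reaching it, then their first passage times through $B$ converge \cite[Lemma 2]{TSJ}.
\end{enumerate}

\section{The slip problem: preliminaries}\label{prelim}
Write $\diam\bm x=\max_jx_j-\min_jx_j$, and let $[\bm n]$ be the class of $\bm n\in\Z^k$ modulo $\Z\one$. Thus $[\bm N(t)]$ records the differences of the spike counts. These may change briefly whenever the neurons fire one after another, so we read them only when the network is \emph{locked}, meaning that $\diam\bm X(t)\le\sqrt\varepsilon$. The slip times and their marks are defined by $\tau_0=0$ and
\begin{gather*}
\tau_l=\inf\big\{t>\tau_{l-1}:\ \diam\bm X(t)\le\sqrt\varepsilon,\ \ [\bm N(t)]\ne[\bm N(\tau_{l-1})]\big\},\\
\eta_l=[\bm N(\tau_l)-\bm N(\tau_{l-1})].
\end{gather*}
By right continuity, the infimum is attained when it is finite.

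The \emph{phase} of neuron $j$ is
\[
\Phi_j(t)=N_j(t)+\varphi(X_j(t)).
\]
This is the mean-return-time phase \cite{SP} of the limit neuron $Y$. To compare phases, we also consider neurons that are reset by subtraction. Let $u$ be a c\`adl\`ag function, which represents the potential in the absence of resets. Let $M$ be a counting function, i.e.\ nondecreasing, right continuous and integer valued, with $M(0-)=0$. Set
\begin{equation}\label{subtract}
\begin{split}
u^M(t)&=u(t)-L\int_{[0,t]}e^{-(t-s)/\theta}dM(s)\\
&=u(t)-LM(t)+\frac L\theta\int_0^te^{-(t-s)/\theta}M(s)\,ds .
\end{split}
\end{equation}
Let $n_u$ be the counting function obtained by subtracting $L$ whenever the potential is in $[B,\infty)$, as many times as is needed to bring it below $B$. It is finite because $u$ is locally bounded. The corresponding phase is $\Phi_u=n_u+\varphi(u^{n_u})$. Our original reset rule is recovered by removing the overshoots $o_s\in[0,a]$ above $B$ at the spike times $s$ of neuron $j$:
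\begin{equation}\label{hard}
\Phi_j=\Phi_{u_j},\qquad u_j(t)=X_j(0)e^{-t/\theta}+\overline I(t)+\overline J_j(t)-\sum_{s\le t}o_se^{-(t-s)/\theta}.
\end{equation}
The next three lemmas are proved in \ref{app}.

\begin{lemma}\label{compare}
Let $q\ge0$ be an integer. If $u(s)\le v(s)+qLe^{-s/\theta}$ for all $s\le t$, then $\Phi_u(t)\le\Phi_v(t)+q$.
\end{lemma}

\begin{remark}
Interlacing of the spikes of neurons with the same input is well known, see e.g.\ \cite[Section 5.2]{Dou}. Lemma \ref{compare} is a version for the phase, which also allows different and irregular inputs. Its proof is a least action argument of the kind used for sandpiles \cite{FLP}.
\end{remark}

\begin{lemma}\label{mart}
Consider one neuron, with either reset rule, with count $N$ and phase $\Phi$. Let its input be a L\'evy process with mean $\mu+b$, variance $\sigma^2+O(\zeta)$ and jumps bounded by $a$. Then, uniformly in the starting point,
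\begin{equation}\label{phase}
\Phi(t)=\Phi(0)+\nu t+\mathcal M(t)+O\big((|b|+\zeta)t+a(N(t)-N(0))\big),
\end{equation}
where $\mathcal M$ is a centered martingale, and $\|N(1)-N(0)\|_p\le C_p(1+|b|)$ for all $p<\infty$. If $b=0$, the mean time $\mathfrak t(y)$ of the first spike from $y\le B+a$ satisfies
\begin{equation}\label{mfpt}
\nu\,\mathfrak t(y)=1-\varphi(y)+O\big(\zeta(1+|y|)\big).
\end{equation}
\end{lemma}

Put $R(\bm x)=(\diam\bm x-L)^+$ and $\mathcal I_K=[-K,B-1/K]$, for large $K$.

\begin{lemma}\label{apriori}
\begin{enumerate}
\item[(i)] There is a process $Q\ge0$, depending only on $\bm J$, such that $R(\bm X(t))\le R(\bm X(0))+Q(t)$ for every starting point, and
\[
\sup_{t\ge0}\Big\|\sup_{t\le s\le t+1}Q(s)\Big\|_p=o(\varepsilon)\qquad\text{for all }p<\infty.
\]
\item[(ii)] $\sup_{t\ge0}\|X_j(t)\|_p\le C_p$ for all $p<\infty$.
\item[(iii)] $\lim_{K\to\infty}\limsup_{\varepsilon\to0}\sup_{t\ge1}\Prob(X_j(t)\notin\mathcal I_K)=0$.
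\end{enumerate}
\end{lemma}

\begin{remark}\label{nosmall}
Lemma \ref{mart} and Lemma \ref{apriori}(ii) do not use \eqref{small}.
\end{remark}

Finally, a \emph{test function} is a bounded $f:\Z^k\to\mathbb C$ with $f(\bm n+\one)=f(\bm n)$. We denote its supremum norm by $\|f\|$. We extend it to $\R^k$ in the manner of Lov\'asz \cite{Lovasz}, taking integer parts componentwise:
\[
\hat f(\bm z)=\int_0^1f(\lfloor\bm z+v\one\rfloor)\,dv,\qquad F(t)=\hat f(\bm\Phi(t)).
\]
The function $\hat f$ equals $f$ on $\Z^k$, is invariant under translations along $\one$, and has Lipschitz constant at most $C\|f\|$. In particular,
\begin{equation}\label{close}
|F(t)-f(\bm N(t))|\le C\|f\|\diam\bm X(t).
\end{equation}
For $A\in\mathcal P$ let
\[
\ell_A(\bm z)=\Big(\min_{i\in A}z_i-\max_{j\notin A}z_j\Big)^+ .
\]
If $\diam\bm z\le1$, we may translate $\bm z$ into $[0,1]^k$. Then $\lfloor\bm z+v\one\rfloor=\one_A$ for a set of $v$ of length $\ell_A(\bm z)$. Hence
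\begin{equation}\label{local}
\hat f(\bm z)=f(\bm0)+\ell(\bm z)\quad\text{if }\diam\bm z\le1,\qquad\ell:=\sum_{A\in\mathcal P}\big(f(\one_A)-f(\bm0)\big)\ell_A .
\end{equation}
When we restart the network at a stopping time $S$, the test function is replaced by $f(\bm N(S)+\cdot)$, which has the same norm.

\section{Main results on the convergence of the slips}\label{results}
Let $\bm G^*$ be a Gaussian vector with mean $\theta\bm m$ and covariance matrix $\theta\bm\Lambda/2$. Its law is the stationary law of the weak input, divided by $\varepsilon$ and filtered by the membrane, in the diffusion limit. Define
\begin{equation}\label{rates}
\kappa_A=\frac{\nu'}\theta\;\E\Big(\min_{i\in A}G^*_i-\max_{j\notin A}G^*_j\Big)^+,\qquad A\in\mathcal P,
\end{equation}
and $\kappa(f)=\sum_A\kappa_A(f(\one_A)-f(\bm0))$. For a test function $f$ and an integer $T\ge1$, set
\[
D_T(\bm x)=\frac{\E_{\bm x}[F(T)-F(0)]}{\varepsilon T},\qquad
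\mathcal K_K=\{\bm x\in\mathcal I_K^k:\ \diam\bm x\le K\varepsilon\}.
\]
Three lemmas lead to the main theorem. They say that the mean of $F$ moves slowly, that the potentials are usually within $O(\varepsilon)$ of each other, and that from such states the speed of this motion can be computed.

\begin{lemma}\label{stable}
For every $\bm x$ and $t\le1$,
\begin{equation}\label{short}
|\E_{\bm x}[F(t)-F(0)]|\le C\|f\|\big(\varepsilon\sqrt t+\zeta+R(\bm x)\big).
\end{equation}
For every $\bm x$, every real $T\ge1$ and every stopping time $S\le T$,
\begin{equation}\label{long}
|\E_{\bm x}[F(S)-F(0)]|\le C\|f\|\,T\big(\varepsilon+R(\bm x)\big).
\end{equation}
\end{lemma}

\begin{lemma}\label{lock}
We have
\begin{gather}
\lim_{K\to\infty}\limsup_{\varepsilon\to0}\ \sup_{t\ge0,\ n\ge\varepsilon^{-1/4}}\ \frac1n\sum_{l=0}^{n-1}\Prob\big(\bm X(t+l)\notin\mathcal K_K\big)=0,\label{cesaro}\\
\lim_{\varepsilon\to0}\ \sup_{t\ge\varepsilon^{-1/2}}\Prob\big(\diam\bm X(t)>\sqrt\varepsilon\big)=0.\label{fixed}
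\end{gather}
\end{lemma}

\begin{lemma}\label{expand}
For every test function $f$ and every $K$,
\[
\lim_{T\to\infty}\limsup_{\varepsilon\to0}\sup_{\bm x\in\mathcal K_K}|D_T(\bm x)-\kappa(f)|=0 .
\]
\end{lemma}

\begin{theorem}[Main theorem]\label{main}
Assume \eqref{moments}, \eqref{small} and $\sum_A\kappa_A>0$. Let $\bm\Pi=\sum_{A\in\mathcal P}P_A\one_A$, where the $P_A$ are independent Poisson processes with the rates \eqref{rates}. As $\varepsilon\to0$:
\begin{enumerate}
\item[(i)] the finite dimensional distributions of $([\bm N(t/\varepsilon)])_{t\ge0}$ converge to those of $([\bm\Pi(t)])_{t\ge0}$;
\item[(ii)] for every $n$, $(\varepsilon\tau_l,\eta_l)_{l=1}^n$ converges weakly to the first $n$ jump times and jumps of $[\bm\Pi]$.
\end{enumerate}
\end{theorem}

Thus, in the limit, each slip divides the network into exactly two groups, and the group $A$ gains exactly one spike at rate $\kappa_A$.

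\begin{theorem}\label{variance}
Assume \eqref{moments} with $\bm m=\bm0$, and \eqref{small}. If $J_i$ and $J_j$ have the same law, then
\[
\lim_{\varepsilon\to0}\ \limsup_{t\to\infty}\left|\frac{\Var(N_i(t)-N_j(t))}{\varepsilon t}-\frac{\nu'}\theta\,\E|G_i^*-G_j^*|\right|=0 .
\]
\end{theorem}

\begin{theorem}\label{sharp}
Consider the Stein inputs \eqref{stein} with all $\mu_A=0$. There are $a_0,C>0$ such that, for $\varepsilon\le a\le a_0$, $t\ge1$ and all $i,j$,
\begin{equation}\label{sparse}
\frac1t\int_0^t\E|N_i(s)-N_j(s)|\,ds\le C\,\frac{\varepsilon^2t}a .
\end{equation}
Consequently, if $\sum_A\kappa_A>0$, there is $K_0$ such that the convergence in Theorem \ref{main}(i) fails whenever $a\to0$ with $a\ge K_0\varepsilon$.
\end{theorem}

\begin{remark}
The sum $\sum_A\kappa_A$ equals $(\nu'/\theta)\,\E\diam\bm G^*$. It vanishes only if all neurons receive the same input.
\end{remark}

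\section{Proof of the main results}\label{proofs}
\begin{proof}[Proof of Lemma \ref{stable}]
Put $x'_j=\min(x_j,L+\min_ix_i)$. Then $0\le x_j-x_j'\le R(\bm x)$ and $\diam\bm x'=\min(\diam\bm x,L)$. Let
\[
U_j^0(s)=x'_je^{-s/\theta}+\overline I(s),\qquad\Phi_j^0=\Phi_{U^0_j}.
\]
These are neurons with subtractive reset that receive only the common input. We first show that
\begin{equation}\label{coupling}
\E_{\bm x}|\Phi_j(t)-\Phi_j^0(t)|\le C\big(\varepsilon\sqrt t+\zeta+R(\bm x)\big),\qquad t\le1 .
\end{equation}
Let $\delta=R(\bm x)+\sup_{s\le t}|\overline J_j(s)|$. This variable is independent of $I$, and $\E\delta\le R(\bm x)+C\varepsilon\sqrt t$ by (F2). By \eqref{hard} and Lemma \ref{compare}, the phase $\Phi^+=\Phi_{U_j^0+\delta}$ dominates both $\Phi_j$ and $\Phi_j^0$ at time $t$. Given $\bm J$, it is the phase of a neuron started from $x_j'+\delta$ with input $I(s)+\delta s/\theta$, and $\Phi^+(0)\le\varphi(x'_j)+\varphi'(B)\delta$. Lemma \ref{mart} gives
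\begin{align*}
\E\Phi^+(t)&\le\varphi(x_j')+\nu t+C(\E\delta+\zeta),\\
\min\{\E_{\bm x}\Phi_j(t),\E\Phi_j^0(t)\}&\ge\varphi(x_j')+\nu t-C(\varepsilon t+\zeta).
\end{align*}
Since $|\Phi_j-\Phi^0_j|\le(\Phi^+-\Phi_j)+(\Phi^+-\Phi_j^0)$ at time $t$, \eqref{coupling} follows.

Label the neurons so that $x'_1\ge\dots\ge x_k'\ge x'_1-L$. By Lemma \ref{compare}, $\bm\Phi^0$ never leaves the convex set $\{z_1\ge\dots\ge z_k\ge z_1-1\}$. On this set $\hat f$ is affine, by \eqref{local}. Hence $\E\hat f(\bm\Phi^0(t))=\hat f(\E\bm\Phi^0(t))$. By Lemma \ref{mart}, $\E\bm\Phi^0(t)=\bm\Phi^0(0)+\nu t\one+O(\zeta)$, so
\[
\E\hat f(\bm\Phi^0(t))=\hat f(\bm\Phi^0(0))+O(\|f\|\zeta).
\]
Together with \eqref{coupling} at times $0$ and $t$, this proves \eqref{short}.

For \eqref{long}, write
\[
F(S)-F(0)=\sum_{0\le l<T}1_{\{S>l\}}\big(F(l+1)-F(l)\big)-\big(F(\lceil S\rceil)-F(S)\big).
\]
Apply the Markov property and \eqref{short} at the integers $l$ and at $S$. Lemma \ref{apriori}(i) gives $\E_{\bm x}R(\bm X(l))\le R(\bm x)+\varepsilon$ and $\E_{\bm x}R(\bm X(S))\le R(\bm x)+\varepsilon T$, which completes the proof.
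\end{proof}

\begin{proof}[Proof of Lemma \ref{lock}]
For $s>0$ let $\psi_s(z)=s\log(1+z(1-z)/s)$ on $[0,1]$, extended with period $1$. This function is even and $1$-Lipschitz, and on $[0,1]$
\begin{equation}\label{concave}
-\psi_s''(z)=\frac{s\,(1+2s-2z(1-z))}{(s+z(1-z))^2}\ge\frac s{2(s+z)^2}.
\end{equation}
Put $V_s(\bm x)=\sum_{i<j}\psi_s(\varphi(x_i)-\varphi(x_j))$. By periodicity, $V_s(\bm X)=\sum_{i<j}\psi_s(\Phi_i-\Phi_j)$.

We keep the notation of the previous proof. Take a pair with $x_i'\ge x'_j$, and let $H=\Phi_i^0-\Phi_j^0$ and $z=H(0)$. Then $H$ stays in $[0,1]$ and $\E H(1)=z+O(\zeta)$. By concavity, $\E\psi_s(H(1))\le\psi_s(z)+C\zeta$.

This can be improved if $\bm x\in\mathcal I_K^k$, in which case also $\bm x'\in\mathcal I_K^k$. Consider the event
\[
\mathcal E=\Big\{\sup_{y\in\mathcal I_K,\,t\le1}\big(ye^{-t/\theta}+\overline I(t)\big)<B,\quad\sup_{y\in\mathcal I_K}\big(ye^{-1/\theta}+\overline I(1)-y\big)<0\Big\}.
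\]
It requires $\overline I$ to lie in an open set of paths, which contains $t\mapsto-Mt$ for large $M$. By (F1) and the full support of Wiener measure, $\Prob(\mathcal E)\ge c_K$ for small $\varepsilon$. On $\mathcal E$ neither comparison neuron fires, their distance is multiplied by $e^{-1/\theta}$, and both potentials end below their starting values. Since $\varphi$ is convex, $H(1)\le e^{-1/\theta}z$ on $\mathcal E$. Taylor's formula and \eqref{concave} now give
\[
\psi_s(H(1))\le\psi_s(z)+\psi_s'(z)(H(1)-z)-1_{\mathcal E}\,(1-e^{-1/\theta})^2\frac{s\,z^2}{4(s+z)^2}.
\]
For the extreme pair, $z\ge\varphi'(-K)\min(\diam\bm x,L)$. We take expectations, sum over the pairs and use \eqref{coupling}. For every $\bm x$ this yields
\begin{equation}\label{lyap}
\E_{\bm x}V_s(\bm X(1))\le V_s(\bm x)+C(\varepsilon+R(\bm x))-c_K\,s\,1_{\mathcal B}(\bm x),
\end{equation}
where $\mathcal B=\{\bm x\in\mathcal I_K^k:\varphi'(-K)\min(\diam\bm x,L)\ge s\}$, and $C$ depends neither on $s$ nor on $K$.

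Choose $s=\varphi'(-K)M\varepsilon$ with $M\ge K$ fixed. For small $\varepsilon$, the set $\mathcal B$ contains $\mathcal I_K^k\setminus\mathcal K_M$. We sum \eqref{lyap} along $t,\dots,t+n-1$, using $0\le V_s\le Cs\log(1+1/s)$ and Lemma \ref{apriori}(i), and obtain
\[
\frac1n\sum_{l=0}^{n-1}\Prob\big(\bm X(t+l)\in\mathcal I_K^k\setminus\mathcal K_M\big)\le C_K\Big(\frac1M+\frac{\log(1+1/s)}n\Big).
\]
Let $\varepsilon\to0$, then $M\to\infty$, then $K\to\infty$. With Lemma \ref{apriori}(iii), this proves \eqref{cesaro}.

For \eqref{fixed}, let $n=\lceil\varepsilon^{-1/4}\rceil$ and choose $l\in\{1,\dots,n\}$ minimizing $\Prob(\bm X(t-l)\notin\mathcal K_K)$. This probability is at most the average in \eqref{cesaro}. Since $V_1(\bm x)\le C\diam\bm x$, \eqref{lyap} with $s=1$ gives
\[
\E\big[V_1(\bm X(t));\ \bm X(t-l)\in\mathcal K_K\big]\le C(K+n)\varepsilon=o(\sqrt\varepsilon).
\]
If $\bm x\in\mathcal I_K^k$, $R(\bm x)\le\varepsilon$ and $\varepsilon$ is small, strict convexity gives
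\[
\varphi(\max_j x_j)-\varphi(\min_j x_j)\le\varphi(B-1/K)-\varphi(r-1/K-\varepsilon)\le1-c_K .
\]
Therefore $V_1(\bm x)\ge c_K\diam\bm x$ for such $\bm x$. Now \eqref{fixed} follows from Markov's inequality, Lemma \ref{apriori}(i),(iii) and \eqref{cesaro}, letting $\varepsilon\to0$ and then $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{expand}]
We may assume $\|f\|\le1$. Let $\bm x=y_\varepsilon\one+\varepsilon\bm g_\varepsilon$, with $y_\varepsilon\to y<B$ and $\bm g_\varepsilon\to\bm g$. Start $Y$ from $y$, let $s_1<s_2<\cdots$ be its spike times, and put $s_0=0$. Let $\bm G$ be an independent OU process without reset, started from $\bm g$, with drift $\bm m-\bm G/\theta$ and noise covariance $\bm\Lambda$. We claim that, for fixed $T$ and with $\ell$ as in \eqref{local},
\begin{equation}\label{claim}
\begin{split}
\lim_{\varepsilon\to0}TD_T(\bm x)={}&\E\big[\varphi'(Y(T))\ell(\bm G(T))\big]-\varphi'(y)\ell(\bm g)\\
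&+\big(\varphi'(B)-\varphi'(r)\big)\,\E\sum_{l\ge1:\,s_l\le T}\ell(\bm G(s_l)).
\end{split}
\end{equation}
Let $h=\varepsilon^{3/2}$ and $\beta_0=0$. Let $\alpha_l$ be the first spike of any neuron after $\beta_{l-1}$, and $\beta_l=\alpha_l+h$. We call $[\alpha_l,\beta_l]$ the $l$th volley.

\smallskip\noindent\emph{Step 1: a volley preserves the differences of the potentials.} Put
\[
U_\varepsilon(t)=y_\varepsilon e^{-t/\theta}+\overline I(t),\qquad\bm G_\varepsilon(t)=\bm g_\varepsilon e^{-t/\theta}+\overline{\bm J}(t)/\varepsilon .
\]
Until its first spike, $X_j=U_\varepsilon+\varepsilon G_{\varepsilon,j}$. By \eqref{small}, (F1), (F3) and Skorohod's representation, $(U_\varepsilon,\bm G_\varepsilon,\alpha_1)$ converges weakly to $(U,\bm G,s_1)$, where $U$ is the process $Y$ without reset. Moreover, $U_\varepsilon(\alpha_1)=B+O_{\Prob}(\varepsilon)$.

By the strong Markov property and (F1), the process $h^{-1/2}(I(\alpha_1+hv)-I(\alpha_1))$, $0\le v\le1$, converges to a driftless Wiener process. The maximum of the latter is a.s.\ positive, and $\varepsilon=o(\sqrt h)$. Hence, with probability tending to one, every neuron fires during the first volley. From this spike until the next one or until $\beta_1$,
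\[
X_j(t)=U_\varepsilon(t)+\varepsilon G_{\varepsilon,j}(t)-L+O(a+h)=r+o_{\Prob}(1).
\]
So, with probability tending to one, no neuron fires twice. Since $a+h=o(\varepsilon)$, we can write $\bm X(\beta_1)=y_1\one+\varepsilon\bm g_1$, where $y_1=U_\varepsilon(\beta_1)-L$ and $\bm g_1=\bm G_\varepsilon(\beta_1)+o_{\Prob}(1)$.

This holds for every convergent family $(y_\varepsilon,\bm g_\varepsilon)$, so the strong Markov property allows us to iterate. For each $n$, with probability tending to one, $\bm N(\beta_l)=l\one$ for $l\le n$. Furthermore, $\bm X(\beta_l)=y_l\one+\varepsilon\bm g_l$ with
\begin{equation}\label{chain}
(\beta_l,y_l,\bm g_l)_{l=1}^n\ \to\ (s_l,r,\bm G(s_l))_{l=1}^n\quad\text{weakly}.
\end{equation}

\smallskip\noindent\emph{Step 2: between two volleys.} For $t\le\alpha_1$ we have $\Phi_j(t)=\varphi(U_\varepsilon(t)+\varepsilon G_{\varepsilon,j}(t))+O(a)$. Hence $|F(t)-f(\bm0)|\le C(\varepsilon|\bm G_\varepsilon(t)|+a)$, and $\sup_{t\le T}|\bm G_\varepsilon(t)|$ is bounded in $L^2$. The function $\ell$ is Lipschitz, positively homogeneous and invariant under translations along $\one$. By \eqref{local} and uniform integrability, if $t_\varepsilon\to t$ in $[0,T]$, then
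\begin{equation}\label{quiet}
\frac{\E_{\bm x}[F(\alpha_1\wedge t_\varepsilon)-F(0)]}\varepsilon\to\E\big[\varphi'(U(s_1\wedge t))\ell(\bm G(s_1\wedge t))\big]-\varphi'(y)\ell(\bm g).
\end{equation}

\smallskip\noindent\emph{Step 3: summation.} For fixed $n$, write $F(T)-F(0)$ as
\begin{multline*}
\sum_{l=1}^n\big[F(\alpha_l\wedge T)-F(\beta_{l-1}\wedge T)\big]\\
+\sum_{l=1}^n\big[F(\beta_l\wedge T)-F(\alpha_l\wedge T)\big]+\big[F(T)-F(\beta_n\wedge T)\big].
\end{multline*}
Here $R(\bm x)=0$, so $R^*=\sup_{t\le T}R(\bm X(t))$ is $o(\varepsilon)$ in $L^2$. By \eqref{short}, each term of the second sum has mean $O(\varepsilon\sqrt h+\zeta+\E R^*)=o(\varepsilon)$. This estimate includes the rare volleys in which some neuron fails to fire. By \eqref{long}, the mean of the last bracket has modulus at most $C_T\,\varepsilon\,\Prob(\beta_n<T)+o(\varepsilon)$. Moreover, $\limsup_{\varepsilon\to0}\Prob(\beta_n<T)\le\Prob(s_n\le T)$, which vanishes as $n\to\infty$.

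In the first sum, condition the $l$th term on the past at $\beta_{l-1}$ and divide by $\varepsilon$. By \eqref{long}, the result is bounded by $C_T(1+R^*/\varepsilon)$, so it is uniformly integrable. By \eqref{chain} and \eqref{quiet}, its mean converges to
\[
\E\Big[\varphi'\big(Y((s_l\wedge T)-)\big)\ell(\bm G(s_l\wedge T))-\varphi'(Y(s_{l-1}))\ell(\bm G(s_{l-1}));\ s_{l-1}<T\Big].
\]
Since $Y(s_l-)=B$ and $Y(s_l)=r$, the sum of these terms over $l\ge1$ is the right side of \eqref{claim}. Letting $n\to\infty$ proves the claim.

\smallskip\noindent\emph{Step 4: large $T$.} Every point of $\mathcal K_K$ has the form $y\one+\varepsilon\bm g$ with $(y,\bm g)\in\mathcal I_K\times[-K,K]^k$. By compactness, it suffices to show that the right side of \eqref{claim} is $T\kappa(f)+O_K(1)$ on this set. Its first two terms are $O_K(1)$. Coupling $\bm G$ with its stationary version gives $\E\ell(\bm G(t))=\E\ell(\bm G^*)+O_K(e^{-t/\theta})$. By Lemma \ref{mart} applied to $Y$, which has bounded moments as in Lemma \ref{apriori}(ii), the mean number of spikes up to $T$ is $\nu T+O_K(1)$, and $\E\sum_le^{-s_l/\theta}\le C$. As $Y$ and $\bm G$ are independent, the last term of \eqref{claim} is
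\[
T\nu\big(\varphi'(B)-\varphi'(r)\big)\E\ell(\bm G^*)+O_K(1).
\]
By \eqref{gain}, this equals $T\kappa(f)+O_K(1)$.
\end{proof}

The three lemmas combine into the following averaging statement.

\begin{proposition}\label{average}
For every test function $f$,
\[
\lim_{T\to\infty}\limsup_{\varepsilon\to0}\ \sup_{t\ge0,\ n\ge\varepsilon^{-1/4}}\ \frac1n\sum_{l=0}^{n-1}\E\big|D_T(\bm X(t+l))-\kappa(f)\big|=0 .
\]
\end{proposition}
\begin{proof}
By \eqref{long}, $|D_T(\bm x)|\le C\|f\|(1+R(\bm x)/\varepsilon)$, with $C$ independent of $T$. By Lemma \ref{apriori}(i), the $l$th term is therefore at most
\[
\sup_{\mathcal K_K}|D_T-\kappa(f)|+C\|f\|\,\Prob(\bm X(t+l)\notin\mathcal K_K)+o(1),
\]
uniformly in $t$ and $l$. Let $\varepsilon\to0$, then $T\to\infty$, then $K\to\infty$, and use Lemmas \ref{lock} and \ref{expand}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (main result)]
(i) Let $f(\bm n)=e^{\mathrm i\bm u\cdot\bm n}$ with $\bm u\cdot\one=0$. Then $\hat f(\bm n+\bm z)=f(\bm n)\hat f(\bm z)$ for $\bm n\in\Z^k$, and $\E f(\bm\Pi(t))=e^{t\kappa(f)}$. Fix $0\le s<t$. Let $\chi$ be a random variable determined by the past at time $s/\varepsilon$, with $|\chi|\le1$, and put $d(v)=\E[\chi F(v)]$ for $v\ge s/\varepsilon$. The Markov property gives
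\[
\frac{d(v+T)-d(v)}T=\varepsilon\,\E\big[\chi f(\bm N(v))D_T(\bm X(v))\big].
\]
Also $|d(v')-d(v)|\le C\varepsilon(1+|v'-v|)$, by \eqref{long} and Lemma \ref{apriori}(i).

Sum the identity over $v=s/\varepsilon+l$, $0\le l<\lfloor(t-s)/\varepsilon\rfloor$. The left side becomes $d(t/\varepsilon)-d(s/\varepsilon)+O(\varepsilon T)$. On the right side, Proposition \ref{average} allows us to replace $D_T$ by $\kappa(f)$. Then \eqref{close} and \eqref{fixed} allow us to replace $f(\bm N(v))$ by $F(v)$. Letting $\varepsilon\to0$ and then $T\to\infty$, we find that
\[
d(t/\varepsilon)-d(s/\varepsilon)-\kappa(f)\int_s^td(v/\varepsilon)\,dv\to0\qquad\text{as }\varepsilon\to0 .
\]
The bound on the increments of $d$ makes this locally uniform in $t$. Gronwall's lemma, \eqref{close} and \eqref{fixed} yield
\[
\E\big[\chi f(\bm N(t/\varepsilon))\big]-e^{(t-s)\kappa(f)}\,\E\big[\chi f(\bm N(s/\varepsilon))\big]\to0 .
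\]
Take for $\chi$ a product of such characters at times up to $s/\varepsilon$. By induction on the number of times, the joint characteristic functions of the count differences converge to those of $[\bm\Pi]$.

(ii) We first show that slips do not come in quick succession. Let $f$ be the indicator of $\Z\one$, so that $0\le F\le1$, and start from any $\bm x$ with $\diam\bm x\le\sqrt\varepsilon$. By \eqref{close}, $F(0)\ge1-C\sqrt\varepsilon$, and $F(\tau_1)\le C\sqrt\varepsilon$ if $\tau_1<\infty$. For $\delta\ge\varepsilon$, \eqref{long} gives
\[
1-C\sqrt\varepsilon-C\delta\le\E_{\bm x}F(\tau_1\wedge\delta/\varepsilon)\le1-(1-C\sqrt\varepsilon)\,\Prob_{\bm x}(\varepsilon\tau_1\le\delta).
\]
By the strong Markov property, the first $n+1$ gaps between the points $\varepsilon\tau_l$ all exceed $\delta$, with probability at least $1-Cn(\delta+\sqrt\varepsilon)$.

Set $\Xi(t)=[\bm N(\tau_l)]$ for $\varepsilon\tau_l\le t<\varepsilon\tau_{l+1}$. If the network is locked at time $t/\varepsilon$, then $\Xi(t)=[\bm N(t/\varepsilon)]$. By (i) and \eqref{fixed}, the sequence $(\Xi(q\delta))_{q\ge0}$ converges weakly to $([\bm\Pi(q\delta)])_{q\ge0}$. The limit sequence changes infinitely often, so the positions and sizes of the first $n$ changes converge too. On the event that the gaps exceed $\delta$, these changes give $\eta_1,\dots,\eta_n$ exactly and $\varepsilon\tau_1,\dots,\varepsilon\tau_n$ to within $\delta$. The same holds for the jumps of $[\bm\Pi]$. Letting $\delta\to0$ proves (ii).
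\end{proof}

\begin{proof}[Proof of Theorem \ref{variance}]
We discard the other neurons and take $k=2$. The two neurons have the same mean firing time $\mathfrak t(y)$. Put $\tilde\varphi=1-\mathfrak t/\mathfrak t(r)$. By \eqref{mfpt},
\begin{equation}\label{exactphase}
|\tilde\varphi(y)-\varphi(y)|\le C\zeta(1+|y|).
\end{equation}
Starting from $y$, the mean time of the first spike of neuron $j$ after $t$ is $t+\E_y\mathfrak t(X_j(t))$ by the Markov property. It is also $\mathfrak t(y)+\mathfrak t(r)\E_yN_j(t)$ by Wald's identity. Hence $N_j(t)+\tilde\varphi(X_j(t))-t/\mathfrak t(r)$ is a martingale, and so is
\[
\tilde\Delta=N_1-N_2+\tilde\varphi(X_1)-\tilde\varphi(X_2).
\]
Let $h$ be the piecewise linear interpolation of $n\mapsto n^2$ on $\Z$, and let $v(t)=\E h(\tilde\Delta(t))$. We have $|h(z)-z^2|\le1/4$, and $h(z)=h(z-n)+2n(z-n)+n^2$ for $n\in\Z$. Taking $n=N_1(t)-N_2(t)$, the martingale property removes the linear term:
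\begin{equation}\label{incr}
v(t+T)-v(t)=\E\big[h(\tilde\Delta(t+T)-n)-h(\tilde\Delta(t)-n)\big].
\end{equation}

We make two replacements in \eqref{incr}, with errors that are uniform in $t$. First, we replace $\tilde\Delta$ by $\Delta=\Phi_1-\Phi_2$. Since $|h'(z)|\le1+2|z|$, the error is $O_T(\zeta)$, by \eqref{exactphase} and the moment bounds in Lemmas \ref{mart} and \ref{apriori}(ii).

Second, restart the network at time $t$ and use \eqref{hard}. For $s\le T$,
\[
|u_1(s)-u_2(s)|\le Le^{-s/\theta}+\xi .
\]
Here $\xi$ is the sum of $R(\bm X(t))$, the suprema of the restarted $|\overline J_1|$ and $|\overline J_2|$, and $a$ times the number of spikes in $(t,t+T]$. Thus $\|\xi\|_4\le C_T\varepsilon$, and $\xi\le Le^{-T/\theta}$ outside an event of probability $O_T(\varepsilon^4)$. When this inequality holds, Lemma \ref{compare} gives $|\Delta-n|\le2$ on $[t,t+T]$. By the Cauchy--Schwarz inequality, we may replace $h$ by $\min(h,4)$ with an error $O_T(\varepsilon^2)$.

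For the test function $f(\bm n)=\min((n_1-n_2)^2,4)$ we have $\hat f(\bm z)=\min(h(z_1-z_2),4)$. Hence \eqref{incr} becomes
\[
v(t+T)-v(t)=\varepsilon T\,\E D_T(\bm X(t))+O_T(\zeta).
\]
The case $T=1$ shows that $v$ has bounded unit increments. Summing over $t=0,\dots,q-1$, we get
\[
\frac{v(q)}{\varepsilon q}=\frac1q\sum_{t=0}^{q-1}\E D_T(\bm X(t))+O_T\Big(\frac\zeta\varepsilon+\frac1{\varepsilon q}\Big).
\]
Let $q\to\infty$, then $\varepsilon\to0$, then $T\to\infty$. Proposition \ref{average} gives
\[
\lim_{\varepsilon\to0}\limsup_{q\to\infty}\Big|\frac{\E\tilde\Delta(q)^2}{\varepsilon q}-\kappa(f)\Big|=0,\qquad\kappa(f)=\kappa_{\{1\}}+\kappa_{\{2\}}=\frac{\nu'}\theta\E|G_1^*-G_2^*| .
\]
This extends to real times, because $\E\tilde\Delta(t)^2$ is nondecreasing. Finally, $N_1-N_2$ is centered, and $N_1-N_2-\tilde\Delta$ is bounded in $L^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
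We use Remark \ref{nosmall} and the bound $\zeta\le2a$. Consider two neurons $X,X'$, reset to $r$ and driven by $I$ alone, started from $y\le B+a$ and $y'=y-a$. A neuron started in $[B,\infty)$ fires at once. Let $N,N'$ be their counts, and $s_n,s'_n$ their spike times.

We claim that $s_n\le s_n'$ for all $n$. This is clear for $n=1$. Assume it for $n$. If $s_n=s_n'$, the neurons coincide afterwards, and if $s_{n+1}\le s_n'$, there is nothing to prove. Otherwise $s_n<s_n'<s_{n+1}$. Then $X'-X<L$ at time $s_n$, and this inequality is preserved by the leak, by the common input and by resets of $X'$. Hence $X(s'_n)>r=X'(s_n')$, and $s_{n+1}\le s'_{n+1}$.

Thus $N\ge N'$. For $v\ge0$, let $\Theta(v)$ be the mean integral over $[0,v]$ of the count of a neuron that fires at time $0$, and let $\Theta(v)=0$ for $v<0$. By Lemma \ref{mart}, $\Theta$ has Lipschitz constant at most $Ct$ on $(-\infty,t]$. For $v\le t$, the strong Markov property and \eqref{mfpt} give
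\begin{equation}\label{onekick}
\begin{split}
\E\int_0^v|N-N'|\,ds&=\E\big[\Theta(v-s_1)-\Theta(v-s_1')\big]\\
&\le Ct\,\big(\mathfrak t(y')-\mathfrak t(y)\big)\le Cta\,(1+|y|).
\end{split}
\end{equation}

The jump times $t_1<t_2<\cdots$ of $J_j$ form a Poisson process of rate $\varepsilon^2\Lambda_{jj}/a^2$. Let $N^{(l)}$ be the count of a neuron that starts from $r$ and receives $I$ and the first $l$ jumps of $J_j$. The neurons $(l)$ and $(l-1)$ agree before $t_l$. Afterwards they are driven by $I$ alone, from $X_j(t_l-)\pm a$ and $X_j(t_l-)$. We telescope over $l$, and use \eqref{onekick}, the compensation formula and Lemma \ref{apriori}(ii):
\[
\E\int_0^t|N_j-N^{(0)}|\,ds\le Cta\,\E\sum_{t_l\le t}\big(1+|X_j(t_l-)|\big)\le C\,\frac{\varepsilon^2t^2}a .
\]
Since $N^{(0)}$ does not depend on $j$, this proves \eqref{sparse}.

If $\sum_A\kappa_A>0$, there is a pair with $p_0=\int_0^1\Prob(\Pi_i(v)\ne\Pi_j(v))\,dv>0$. The convergence in Theorem \ref{main}(i) would imply $\int_0^1\Prob(N_i(v/\varepsilon)\ne N_j(v/\varepsilon))\,dv\to p_0$. By \eqref{sparse} with $t=1/\varepsilon$, this integral is at most $C\varepsilon/a$. It suffices to take $K_0=\max(1,2C/p_0)$.
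\end{proof}

\section{Application to neural network modeling}\label{appl}
\subsection{Correlation transfer for strongly correlated inputs}
The standard model of correlation transfer \cite{Rocha,Shea} consists of two LIF neurons with inputs
\begin{equation}\label{pair}
\mu t+\sigma\sqrt\rho\,W_0(t)+\sigma\sqrt{1-\rho}\,W_j(t),\qquad j=1,2,
\end{equation}
where $W_0,W_1,W_2$ are independent standard Wiener processes. Each neuron has the law of $Y$, whatever the value of $\rho$. The precise form of \eqref{strong} is the following.

\begin{corollary}\label{cusp}
For the inputs \eqref{pair}, and all $\mu\in\R$, $\sigma,\theta>0$ and $r<B$,
\[
\lim_{\rho\uparrow1}\ \limsup_{t\to\infty}\left|\frac{1-\Corr(N_1(t),N_2(t))}{\sqrt{1-\rho}}-\frac{\sigma\nu'}{\nu\,\CV^2\sqrt{2\pi\theta}}\right|=0 .
\]
\end{corollary}
\begin{proof}
Apply Theorem \ref{variance} with $a=0$, $\varepsilon=\sqrt{1-\rho}$ and $\bm\Lambda=\sigma^2\,\mathrm{Id}$. Then $G_1^*-G_2^*$ is centered with variance $\theta\sigma^2$, so $\E|G_1^*-G_2^*|=\sigma\sqrt{2\theta/\pi}$. Moreover,
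\[
1-\Corr(N_1,N_2)=\frac{\Var(N_1-N_2)}{2\Var N_1},
\]
and $\Var N_1(t)/t\to\nu\,\CV^2$ by renewal theory.
\end{proof}

Together with $\theta$, the single-neuron quantities that give the slope \eqref{weak} at $\rho=0$ therefore also give the singularity at $\rho=1$. The two neurons may be read as two trials of one neuron under a frozen noisy stimulus, as in reliability experiments \cite{MS}. In this reading, the trial-to-trial variance of the spike count is, to leading order, proportional to the amplitude of the weak intrinsic noise and not to its variance.

\subsection{Input clusters and output clusters}
The limit $\bm\Pi$ has the same form as the input \eqref{stein}: each cluster has its own Poisson process. However, the clusters that appear in the output need not be present in the input. If the weak inputs are independent and centered, with $\bm\Lambda=\lambda^2\,\mathrm{Id}$ and $\lambda>0$, then
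\[
\kappa_A=\frac{\lambda\nu'}{\sqrt{2\theta}}\int_\R(1-\mathcal N(z))^{|A|}\,\mathcal N(z)^{k-|A|}\,dz,
\]
where $\mathcal N$ is the standard normal distribution function. Up to the prefactor, these are the splitting parameters found by Warren \cite[Theorem 1]{Warren} for his flow. They are all positive, so independent weak inputs make groups of every size slip together. The total rate is $(\nu'/\theta)\,\E\diam\bm G^*$, which grows only like $2\lambda\nu'\sqrt{(\log k)/\theta}$ as $k\to\infty$.

In general, summing \eqref{rates} over the sets that contain $i$ but not $j$ gives $(\nu'/\theta)\,\E(G_i^*-G_j^*)^+$. This is the limiting rate at which neuron $i$ gains spikes on neuron $j$.

\subsection{Discussion}
By \cite{TSJ}, small postsynaptic potentials suffice for the diffusion approximation of any fixed number of spikes. The differences between strongly correlated trains build up over about $1/\varepsilon$ spikes, and they require more. Theorem \ref{main} shows that Stein and OU networks have the same limiting slips when the jumps are small compared with the weak input. Theorem \ref{sharp} shows that, for centered weak inputs and $\varepsilon\ll a\ll1$, the counts of Stein neurons remain equal for most of the time on the scale on which those of OU neurons come apart.

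Our results have several limits. The neurons have the same $\theta$, $B$ and $r$, with no refractory period and no direct interactions, and their number is fixed. We prove no rate of convergence, so we do not determine how close to one $\rho$ must be for \eqref{strong} to be accurate. Finally, we do not identify the slip rates when $a/\varepsilon$ has a finite positive limit. In that regime the overshoots lost at each reset are as large as the differences between the potentials, and Step 1 in the proof of Lemma \ref{expand} no longer applies.

\appendix
\section{Proofs of Section \ref{prelim}}\label{app}
\begin{proof}[Proof of Lemma \ref{compare}]
Let $M=n_v+q$, with $M(0-)=0$. Then $u^M\le v^{n_v}<B$ on $[0,t]$. Suppose that $s\le t$ is the first time with $n_u(s)>M(s)$. Then $n_u$ jumps at $s$, so $u^{n_u}(s)\ge r$. Since $n_u\le M$ before $s$, the second line of \eqref{subtract} gives $u^M(s)\ge u^{n_u}(s)+L\ge B$, a contradiction. Hence $n_u\le M$ on $[0,t]$.

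Let $d=M(t)-n_u(t)\ge0$. Again by \eqref{subtract}, $u^{n_u}(t)-dL\le u^M(t)\le v^{n_v}(t)$. By convexity, $\varphi(y)-\varphi(y-L)\le\varphi(B)-\varphi(r)=1$ for $y\le B$. Therefore $\varphi(u^{n_u}(t))\le d+\varphi(v^{n_v}(t))$, which is the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{mart}]
By \eqref{phi} and Taylor's formula, the generator of the process without reset maps $\varphi$ to $\nu+O(|b|+\zeta)$, uniformly on $(-\infty,B]$. At a spike with overshoot $o\le a$, the reset replaces $\varphi(B+o)$ by $1+\varphi(r)$ or by $1+\varphi(r+o)$, a change of size $O(a)$. It\^o's formula gives \eqref{phase}, where $\mathcal M$ has jumps $O(a)$ and $d\langle\mathcal M\rangle\le C\,dt$.

If $s$ is the last spike in $(0,1]$, the potential at $s$ is at least $r$, so $N(1)\le\Phi(s)$. Also $\Phi(0)\le N(0)+1$. Hence
\[
N(1)-N(0)\le C(1+|b|)+\sup_{t\le1}|\mathcal M(t)|+Ca\,(N(1)-N(0)).
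\]
For small $a$ the last term is absorbed, and (F2) gives the moment bound.

Let $b=0$ and $y<B$, and let $S$ be the first spike time. Since $\Phi(S\wedge t)\le1$, stopping \eqref{phase} gives $(\nu-C\zeta)\E(S\wedge t)\le1-\varphi(y)+Ca$. So $\E S\le C(1+|y|)$, and $\mathcal M$ stopped at $S$ is bounded in $L^2$. Stopping at $S$, where $\Phi(S)=1$, gives \eqref{mfpt}. For $B\le y\le B+a$ we have $\mathfrak t(y)=0$, and \eqref{mfpt} is immediate.
\end{proof}

\begin{proof}[Proof of Lemma \ref{apriori}]
(i) Fix $i\ne j$, and put $D=X_i-X_j$, $Z=J_i-J_j$ and
\[
q_{ij}(t)=\sup_{s\le t}\big\{Z(t)-Z(s)-L(t-s)/\theta\big\}.
\]
After a reset of neuron $j$ we have $D<L$, and a reset of neuron $i$ alone decreases $D$. Suppose that $D(t)>L$, and let $s=\sup\{v\le t:D(v)\le L\}$, with $s=0$ if this set is empty. Then $D(s)\le L+2a+R(\bm X(0))$. On $(s,t]$ neuron $j$ does not fire, and the leak contributes a drift of at most $-L/\theta$ to $D$. Hence $D(t)\le D(s)+q_{ij}(t)$, and we may take $Q=2a+\max_{i\ne j}q_{ij}$.

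Let $\lambda=c/\zeta$, with $c$ small. Then $2\lambda a\le1$, and for small $\varepsilon$
\[
\log\E e^{\lambda Z(1)}\le C\lambda\varepsilon+C\lambda^2\varepsilon^2\le\lambda L/\theta .
\]
Time reversal and the maximal inequality for the exponential supermartingale give $\Prob(q_{ij}(t)>z)\le e^{-cz/\zeta}$ for all $t$ and $z>0$. For $v\le h\le1$,
\[
q_{ij}(t+v)\le q_{ij}(t)+2\sup_{v'\le h}|Z(t+v')-Z(t)| .
\]
By (F2), the right side has $L^p$ norm at most $C_p(\zeta+\varepsilon\sqrt h)$. Take $h=(\zeta/\varepsilon)^2$, which tends to $0$, and cover a unit interval by $\lceil1/h\rceil$ intervals of length $h$. The supremum of $q_{ij}$ over the unit interval then has $L^p$ norm at most $C_p\,\varepsilon h^{1/2-1/p}$. This is $o(\varepsilon)$ for $p>2$, which suffices.

(ii) Let $V=I+J_j$. If $s$ is the last spike of neuron $j$ up to $t$, or $0$ if there is none, then
\[
X_j(t)=re^{-(t-s)/\theta}+\int_{(s,t]}e^{-(t-v)/\theta}dV(v).
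\]
As a process in $t-s$, the integral is a bounded function plus a martingale with bounded jumps and bounded predictable quadratic variation. Apply (F2) to its supremum.

(iii) Let $\gamma>0$ be small. Suppose that $X_j(t)>B-\gamma$, and that the oscillation of $V$ on $[t-\gamma,t]$ is less than $L/4$. Solving \eqref{sde} backwards from $t$ shows that $X_j$ stays within $L/2$ of $B$, back to the later of $t-\gamma$ and the last spike. So there is no spike in $[t-\gamma,t]$. Since $X_j<B$ there, $V(t)-V(t-v)\ge-C\gamma$ for all $v\le\gamma$.

By time reversal and (F1), $\limsup_{\varepsilon\to0}\sup_{t\ge1}\Prob(X_j(t)>B-\gamma)$ is at most the probability that, on $[0,\gamma]$, a Wiener process with drift $\mu$ and variance $\sigma^2$ either oscillates by at least $L/4$ or never falls below $-C\gamma$. This probability vanishes as $\gamma\to0$. The lower end of $\mathcal I_K$ is handled by (ii).
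\end{proof}

\end{document}
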